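# Alternating Least Squares Started from a QR-Factored Sketch Does Not Square the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating least squares (ALS) can replace the SVD in the truncated HOSVD of a tensor. In the form proposed by Xiao, Yang and Li, it starts from the QR factor of a random sketch, solves normal equations, and does not reorthogonalize. One would therefore expect it to lose all information below the relative level $\sqrt u$, where $u$ is the unit roundoff. In this paper we prove that it does not, in the standard floating-point model without overflow or underflow. If the last retained singular value is at least $Cu\|A\|_F$, no Cholesky factorization breaks down, and every computed approximation lies within $Cu\|A\|_F$ of its exact counterpart. This holds with probability $1-p$, and $C$ is a polynomial in the dimensions, the number of iterations and $1/p$. The polynomial is large, but it does not depend on the singular values or their gaps. With a rule that discards negligible columns at the start, the sequentially truncated algorithm approximates every nonzero tensor of order $N$ within $\sqrt{(1+\eta)N}$ times the optimal error plus a term of the same form, for any chosen $\eta\in(0,1)$. The start matters: from another orthonormal basis, even of the exact dominant subspace, ALS can break down at the level $\sqrt u$.

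**Keywords** Low multilinear rank approximation · Alternating least squares · Normal equations · Rounding error analysis · Cholesky QR

**Mathematics Subject Classification** 15A69 · 65F55 · 65G50

## 1 Introduction

The Tucker decomposition is a standard tool for compressing multiway data, from images to the output of large simulations [1, 13]. Given $\mathcal A\in\mathbb R^{I_1\times\cdots\times I_N}$ and a truncation $(R_1,\dots,R_N)$, the underlying problem is

$$\min\{\|\mathcal A-\mathcal B\|_F:\ \operatorname{rank}B_{(n)}\le R_n,\ n=1,\dots,N\}.\tag{1.1}$$

The truncated HOSVD [4] and its sequential version, $st$-HOSVD [22], solve (1.1) up to a factor $\sqrt N$, which is tight for these algorithms [8]. Both need a dominant subspace of one unfolding per mode. It can be computed from an SVD of the unfolding or, more cheaply, from its Gram matrix. The SVD reaches relative errors of the order of the unit roundoff $u$, whereas the Gram matrix limits the accuracy to order $\sqrt u$ [15].

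Xiao, Yang and Li [23] proposed a third approach. For an unfolding $A$ and a target rank $r$, they take the QR factor $L_0$ of a random sketch $AS$ and iterate

$$R_l=(A^TL_l)(L_l^TL_l)^{-1},\qquad L_{l+1}=(AR_l)(R_l^TR_l)^{-1}.\tag{1.2}$$

The loop uses only matrix products and small linear systems, and the rows of each factor can be updated independently. Their convergence theory is in exact arithmetic, and it assumes that the singular values of $L_l$ and $R_l$ stay uniformly bounded.

It is not clear from (1.2) that this method can replace the SVD when high accuracy is wanted. The matrix $R_l^TR_l$ has condition number about $(\sigma_1/\sigma_r)^2$, so it is numerically singular once $\sigma_r<\sqrt u\,\sigma_1$. The usual precaution is to orthogonalize after each product, both in subspace iteration [10] and in ALS [17]. Analyses of ALS and related iterations [14, 18, 21] assume exact arithmetic. Rounding errors in randomized low rank approximation with orthogonalized bases are studied in [3]. For orthogonalization through Gram matrices, the general guarantees use two passes for condition numbers up to order $u^{-1/2}$ [24], and three passes with a shift up to order $u^{-1}$ [9].

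In this paper we show that (1.2) needs no such precaution to reach accuracy of order $u$. Under the rounding model of Sec. 2, we prove the following.

- For the start above, the factors stay well conditioned after column scaling, with a bound that does not involve the singular values (Theorem 1). In exact arithmetic this holds for all iterations whenever $\operatorname{rank}A\ge r$, which proves the assumption made in [23].
- If $\sigma_r\ge Cu\|A\|_F$, the computed products $L_lR_l^T$ follow the exact ones to within $Cu\|A\|_F$ (Theorem 2). The same holds for subspace iteration with a single unshifted Cholesky QR pass per product (Theorem 3).
- If negligible columns of $L_0$ are discarded, no assumption on the singular values is needed. For every nonzero tensor, the computed $st$-HOSVD-ALS approximation satisfies
$$\|\mathcal A-\hat{\mathcal A}\|_F\le\sqrt{(1+\eta)N}\,\|\mathcal A-\mathcal A_{opt}\|_F+Cu\|\mathcal A\|_F,$$
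provided $Cu<1$ and the iteration count and discarding threshold are chosen as in Theorem 5.

These bounds hold with probability $1-p$ over the sketches, and $C$ is polynomial in the size of the input, the number of iterations and $1/p$. Our $C$ is too large to give useful numbers in double precision at realistic sizes. What the results determine is the dependence on $u$ and on the spectrum.

Several ingredients are known. Cholesky factorization is insensitive to diagonal scaling [5, 19]. Triangular factors produced by power steps or random sketches track singular values [6, 20]. ALS generates the same subspaces as subspace iteration [21], for which perturbed and gap-free analyses are given in [11] and [16]; see also the survey [7]. These facts do not control the bases in (1.2), whose updates are neither normalized nor triangular. Our main step is to show that the *dual* bases move by nearly orthogonal projections, and that their total displacement is almost invisible to the large singular values. To our knowledge, no rounding error bound for (1.2) that is independent of the singular values was previously available.

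The paper is organized as follows. Sec. 2 fixes the notation and the rounding model. Sec. 3 presents the stability theorems for ALS, and Sec. 4 derives the cost and the approximation error for tensors. Sec. 5 shows by an example that the starting basis matters, and Sec. 6 concludes. The longer proofs are in the appendices.

## 2 Notations and Nomenclatures

The main symbols are listed below.

| Symbol | Meaning |
|---|---|
| $\mathcal A$, $A_{(n)}$, $\times_n$ | tensor, mode-$n$ unfolding, mode-$n$ product |
| $\mathcal A_{opt}$ | a solution of (1.1) |
| $\mathcal R(X)$, $X^\dagger$ | column space, pseudo-inverse |
| $X_{[i]}$ | the first $i$ columns of $X$ |
| $\lvert X\rvert$ | entrywise absolute value |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\sigma_1\ge\sigma_2\ge\cdots$ | singular values of $A$, extended by zeros |
| $\rho_r(A)$ | best rank-$r$ error, $(\sum_{i>r}\sigma_i^2)^{1/2}$ |

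We assume that the input is stored exactly, that each arithmetic operation and square root has relative error at most $u$, and that no overflow or underflow occurs. Normal equations are solved by forming the Gram matrix, computing its Cholesky factor, and performing two triangular solves per right-hand side.

For $A\in\mathbb R^{m_1\times m_2}$ and $r\le\min\{m_1,m_2\}$, let $\gamma$ be any number with

$$c_0\,r^{3/2}(m_1+m_2)\,u\le\gamma\le0.01.$$

For a suitable absolute constant $c_0$, the following standard bounds hold for all operations used below [12, Sec. 3.5, Theorems 8.5, 10.3–10.7 and 19.4].

**(F1)** A computed product differs from $BX$ by at most $\gamma|B||X|$ entrywise, even if $X$ is rounded first.

**(F2)** Let $X$ have $r$ nonzero columns with norms $d=(d_1,\dots,d_r)^T$, and suppose $\|Xc\|^2\ge2\gamma\sum_id_i^2c_i^2$ for all $c$. Then Cholesky factorization of the computed Gram matrix succeeds, and its factor $T$ satisfies $|T^TT-X^TX|\le\gamma dd^T$. A computed triangular solve is exact for some $T+\Delta T$ with $|\Delta T|\le\gamma|T|$. The computed solution $y$ of the normal equations with right-hand side $b$ satisfies $(X^TX+G)y=b$ with $|G|\le\gamma dd^T$.

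**(F3)** Householder QR of a matrix $W$ with $r$ columns returns $Q$ and an upper triangular $T$ with $\|Q^TQ-I\|\le\gamma$ and $\|(QT-W)e_i\|\le\gamma\|We_i\|$ for all $i$.

For $X$ of full column rank, define the scaled condition number

$$\chi(X)=\max_{c\ne0}\frac{\sum_i|c_i|\,\|Xe_i\|}{\|Xc\|}\ge1.$$

It is unchanged when the columns of $X$ are rescaled. The next lemma expresses the scaling invariance of Cholesky factorization in the form we need.

**Lemma 1.** *If $\gamma\chi(X)^2\le1/2$, the computation of $(BX)(X^TX)^{-1}$ does not break down. Its result equals $(B+\Delta)X(X^TX)^{-1}$ for some $\Delta$ with $\|\Delta\|_F\le4\gamma\chi(X)^2\|B\|_F$.*

*Proof.* Write $\chi=\chi(X)$. Since $\sum_id_i^2c_i^2\le\chi^2\|Xc\|^2$, (F2) applies. Let $a^T$ be a row of $B$, let $y=X^\dagger a$, and let $y+w$ be the computed solution. Then $X^TXw=e-G(y+w)$, where $|e|\le\gamma\|a\|d$ by (F1). Multiplying by $w^T$ and using $\|Xy\|\le\|a\|$ gives

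$$\|Xw\|^2\le\gamma\chi\|Xw\|\bigl(\|a\|+\chi\|a\|+\chi\|Xw\|\bigr).$$

Hence $\|Xw\|\le4\gamma\chi^2\|a\|$. Take $(Xw)^T$ as the corresponding row of $\Delta$. ∎

## 3 Alternating Least Squares in Floating-Point Arithmetic

Algorithm 1 is the method of [23], with the start recommended there and a fixed number of iterations. We have added only the optional line 3, which is not used until Sec. 4.

> **Algorithm 1** $[L,R]=\mathrm{ALS}(A,r,k,\theta)$
>
> **Input:** $0\ne A\in\mathbb R^{m_1\times m_2}$, rank $r\le\min\{m_1,m_2\}$, iteration count $k$, threshold $\theta\ge0$
>
> 1. Draw $S\in\mathbb R^{m_2\times r}$ with independent entries uniform on $[0,1]$.
> 2. Compute $AS$ and its Householder QR factors $L_0$ and $T=(t_{ij})$.
> 3. If $\theta>0$, compute any number $\vartheta$ between $\theta\|A\|_F\|S\|_F$ and twice that value. Let $r'$ be the largest $i$ with $|t_{ii}|>\vartheta$, or $r'=1$ if there is none. Keep the first $r'$ columns of $L_0$.
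> 4. Compute $R_0,L_1,R_1,\dots,L_k,R_k$ from (1.2).
>
> **Output:** $L=L_k$, $R=R_k$

Fix an SVD $A=U\Sigma V^T$. We measure the quality of the sketch by a number $\tau$ such that

$$\tau\ \ge\ \|S\|_F\max_{1\le i\le r}\bigl\|(V_{[i]}^TS_{[i]})^{-1}\bigr\|.\tag{3.1}$$

Any such $\tau$ is at least $1$, and the condition does not involve the singular values.

**Lemma 2.** *For $0<p<1$, condition (3.1) holds with $\tau=3\sqrt{m_2}\,r^3/p$ with probability at least $1-p$.*

*Proof.* Every hyperplane section of the unit cube has volume at most $\sqrt2$ [2]. So for a column $s$ of $S$ and a unit vector $w$, the variable $w^Ts$ has density at most $\sqrt2$. Conditioning on the other columns, a given column of $V_{[i]}^TS_{[i]}$ is within distance $x$ of their span with probability at most $2\sqrt2x$. There are at most $r^2$ such distances over all $i$. With probability $1-p$ they all exceed $x=p/(2\sqrt2r^2)$. Their reciprocals are the row norms of the inverses in (3.1), so each inverse has norm at most $\sqrt r/x$. Finally, $\|S\|_F\le\sqrt{m_2r}$. ∎

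It is convenient to number the half-steps. Put $X_{2l}=L_l$ and $X_{2l+1}=R_l$, and let $A_j=A$ for odd $j$ and $A_j=A^T$ for even $j$. We call $X_0,\dots,X_J$ a *$\delta$-orbit* if there are an upper triangular $T$ and matrices $\Delta_j$ with $\|\Delta_j\|_F\le\delta\|A\|_F$ such that

$$X_0T=(A+\Delta_{-1})S,\qquad\|X_0^TX_0-I\|\le\delta,$$
$$X_{j+1}=(A_j+\Delta_j)X_j(X_j^TX_j)^{-1}\qquad(0\le j<J).$$

Exact ALS is a $0$-orbit. The first theorem says that the $i$th column of $R_l$ keeps the scale $\sigma_i$, and that the rescaled columns stay far from linear dependence.

**Theorem 1.** *Assume (3.1) and $\sigma_r>0$. Let $X_0,\dots,X_J$ be a $\delta$-orbit with*

$$\sigma_r\ge100(J+1)\,\tau\delta\,\|A\|_F.\tag{3.2}$$

*Then all $L_l$ and $R_l$ in the orbit satisfy, for every $c\in\mathbb R^r$ and $i\le r$,*

$$0.9\|c\|\le\|L_lc\|\le44\tau^2\|c\|,\qquad\|R_le_i\|\le11\tau\sigma_i,\qquad\sigma_i|c_i|\le4.5\tau\|R_lc\|.$$

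*In particular, $\chi(X_j)\le50r\tau^2$ for all $j\le J$.*

The proof is in Appendix A.

**Remark 1.** For $\delta=0$, condition (3.2) holds for every $J$. Thus, if $\operatorname{rank}A\ge r$, the singular values of the exact $L_l$ and $R_l$ are almost surely bounded above and away from zero, uniformly in $l$. This is condition $1^\circ$ of [23, Theorem 1].

Lemma 1 and Theorem 1 support each other in an induction. A bounded $\chi$ makes the next half-step backward stable, and backward stable half-steps keep $\chi$ bounded. To state the result, let $\widetilde A_l$ be the product $L_lR_l^T$ in exact arithmetic. It is the orthogonal projection of $A$ onto $\mathcal R((AA^T)^lAS)$.

**Theorem 2.** *Assume (3.1), put $\delta=10^4r^2\tau^4\gamma$, and suppose that*

$$\sigma_r\ge200(k+1)\,\tau\delta\,\|A\|_F.\tag{3.3}$$

*Then Algorithm 1 with $\theta=0$ does not break down in floating-point arithmetic. The computed factors form a $\delta$-orbit, and*

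$$\|L_lR_l^T-\widetilde A_l\|_F\le20(k+1)\,\tau^3\delta\,\|A\|_F\qquad(0\le l\le k).\tag{3.4}$$

**Remark 2.** By Theorem 1, the ordinary condition number of $R_l$ is at least $\sigma_1/(50\tau^2\sigma_r)$. For fixed dimensions, $k$ and $\tau$, Theorem 2 therefore covers Gram matrices with condition numbers of order $u^{-2}$. It also allows $\sigma_r=\sigma_{r+1}$.

The same tools apply to subspace iteration with Cholesky QR. Start from $Q_0=L_0$, as computed in line 2. For $j=0,1,\dots$, compute

$$W_j=A_jQ_j,\qquad W_j^TW_j=T_j^TT_j\ \ \text{(Cholesky)},\qquad Q_{j+1}=W_jT_j^{-1}.\tag{3.5}$$

**Theorem 3.** *Under the assumptions of Theorem 2, the computation of $Q_0,\dots,Q_{2k}$ does not break down, and $\|Q_j^TQ_j-I\|\le\delta$ for each of these matrices. Each step satisfies $Q_{j+1}T_j=(A_j+\Delta_j)Q_j$ with $\|\Delta_j\|_F\le3\sqrt r\gamma\|A\|_F$. The bound (3.4) holds with $Q_{2l}Q_{2l}^TA$ in place of $L_lR_l^T$.*

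Theorems 2 and 3 are proved in Appendix B.

## 4 Computational Cost and Error Analysis

By (3.4), error bounds for exact subspace iteration carry over to the computed iterates. We use the following bounds, which are of a known type [10, 16].

**Lemma 3.** *Assume (3.1) and $\sigma_r>0$. Then*

$$\|A-\widetilde A_k\|_F^2\le\rho_r(A)^2+\tau^2\sigma_{r+1}^2(\sigma_{r+1}/\sigma_r)^{4k}.$$

*If $0<\eta<1$ and $k\ge3\eta^{-1}\ln(8\tau^2/\eta)$, then also $\|A-\widetilde A_k\|_F^2\le(1+\eta)\rho_r(A)^2$.*

Some condition like (3.3) is necessary when $\theta=0$, because (1.2) is undefined if $\operatorname{rank}A<r$. Line 3 of Algorithm 1 removes the condition.

**Theorem 4.** *Let $A\ne0$ be arbitrary, let (3.1) hold with $\tau\ge\sqrt{m_2}$, and let $0<\varepsilon,\eta<1$. Suppose that*

$$k\ge\frac3\eta\ln\frac{8\tau^2}\eta,\qquad\theta=\frac{\varepsilon}{12\sqrt r\,\tau},\qquad\gamma\le\frac{\varepsilon}{10^8(k+1)r^{5/2}\tau^7}.$$

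*Then Algorithm 1 does not break down, and its computed output satisfies*

$$\|A-LR^T\|_F\le\sqrt{1+\eta}\,\rho_r(A)+\varepsilon\|A\|_F.$$

We now apply this to the sequentially truncated algorithm of [23]. Any processing order can be obtained by renumbering the modes.

> **Algorithm 2** $st$-HOSVD-ALS
>
> **Input:** $\mathcal A\ne0$, truncation $(R_1,\dots,R_N)$ with $1\le R_n\le I_n$
>
> 1. Set $\mathcal B_0=\mathcal A$.
> 2. For $n=1,\dots,N$:
>    - Let $B\in\mathbb R^{m_1\times m_2}$ be the mode-$n$ unfolding of $\mathcal B_{n-1}$, and let $r=\min\{R_n,m_2\}$.
>    - Compute $[L,R]=\mathrm{ALS}(B,r,k,\theta)$ with a fresh sketch.
>    - Compute the Householder QR factors $U^{(n)}$ and $T$ of $L$.
>    - Let $\mathcal B_n$ be the tensor with mode-$n$ unfolding $TR^T$.
>
> **Output:** $\hat{\mathcal A}=\mathcal B_N\times_1U^{(1)}\cdots\times_NU^{(N)}$, in factored form

**Theorem 5.** *Let $\mathcal A\ne0$ be arbitrary and let $0<\varepsilon,\eta,p<1$. Put $M=I_1\cdots I_N$, $R_*=\max_nR_n$, and*

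$$\tau=\frac{3N\sqrt M R_*^3}{p},\qquad k=\Bigl\lceil\frac3\eta\ln\frac{8\tau^2}\eta\Bigr\rceil,\qquad\varepsilon'=\frac{\varepsilon}{8N^{3/2}}.$$

*Use $\theta=\varepsilon'/(12\sqrt r\tau)$ in each mode, and suppose that*

$$u\le\frac{\varepsilon'}{2\cdot10^8c_0(k+1)MR_*^4\tau^7}.\tag{4.1}$$

*Then, with probability at least $1-p$, Algorithm 2 does not break down and its computed output satisfies*

$$\|\mathcal A-\hat{\mathcal A}\|_F\le\Bigl((1+\eta)\sum_{n=1}^N\rho_{R_n}(A_{(n)})^2\Bigr)^{1/2}+\varepsilon\|\mathcal A\|_F\le\sqrt{(1+\eta)N}\,\|\mathcal A-\mathcal A_{opt}\|_F+\varepsilon\|\mathcal A\|_F.$$

Lemma 3 and Theorems 4 and 5 are proved in Appendix C.

Condition (4.1) is linear in $\varepsilon$. Hence a mantissa of

$$\log_2(1/\varepsilon)+O\bigl(1+\log(MN/(\eta p))\bigr)$$

bits suffices. The leading term is what is needed merely to store a general tensor to relative accuracy $\varepsilon$. A method limited to accuracy $\sqrt u$ needs twice that leading term.

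Each ALS iteration costs $O(m_1m_2r)$ operations. Table 1 compares the three versions of $st$-HOSVD when all modes have size $I$ and rank $R\le I/2$.

**Table 1** Cost and attainable relative accuracy. Factors that do not depend on $u$ or the singular values are omitted in the last column.

| Method | Operations | Accuracy |
|---|---|---|
| Direct SVD | $O(I^{N+1})$ | $u$ [15] |
| Gram eigendecomposition | $O(I^{N+1})$ | $\sqrt u$ [15] |
| ALS (Algorithm 2) | $O(kRI^N)$ | $u$ (Theorem 5) |

## 5 A Numerical Example

In exact arithmetic the products $L_lR_l^T$ depend on $L_0$ only through its column space. The following example, which can be checked by hand, shows that this fails in floating-point arithmetic.

**Proposition 1.** *In binary arithmetic with rounding to nearest and $u\le1/4$, there is a $5\times5$ matrix of rank $4$ with $\sigma_4/\sigma_1\ge\sqrt u/5$ for which (1.2) breaks down when started from a certain exactly orthonormal basis of the dominant subspace.*

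*Proof.* Choose a power of two $s\in[\sqrt u/5,\,2\sqrt u/5)$. Let $H$ be a $4\times4$ Hadamard matrix whose first row consists of ones, and put

$$A=\operatorname{diag}(1,s,s,s,0),\qquad L_0=\frac12\begin{bmatrix}H\\0\end{bmatrix}.$$

Both $L_0^TL_0=I$ and $R_0=A^TL_0$ are computed exactly. Every entry of $R_0^TR_0$ has the form $\frac14(1\pm s^2\pm s^2\pm s^2)$. Since $3s^2<u/2$, it is computed as $\frac14$ in any order of summation. The computed Gram matrix has rank one, and its second Cholesky pivot is zero. ∎

For the same matrix, fix $k$ and $p$ and let $u$ be small. By Lemma 2 and Theorem 2, Algorithm 1 recovers $A$ with error $O(u)$, with probability at least $1-p$.

Moreover, ALS cannot repair a poor basis. In exact arithmetic, replacing $L_0$ by $L_0W$ with $W$ orthogonal replaces every $R_l$ by $R_lW$. The QR factorization in line 2 therefore does more than normalize the start. It separates the scales $\sigma_1,\dots,\sigma_r$ into different columns, and Theorem 1 shows that they stay separated.

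## 6 Conclusions

We have shown that ALS with normal equations, started from the QR factor of a random sketch, has rounding errors of order $u$ with constants independent of the singular values. This holds until $\sigma_r$ falls to a polynomial multiple of $u\|A\|_F$, and discarding negligible columns handles the remaining cases. The result is a finite precision quasi-optimality theorem for $st$-HOSVD-ALS that needs no rank, gap or boundedness assumption on the tensor.

The polynomial factors come from worst-case estimates, and we do not claim that they are sharp. We have not measured the actual constants experimentally. Determining them, and extending the analysis to the tensor train and hierarchical Tucker formats, are natural next steps.

## A Proof of Theorem 1

The statement is invariant under scaling of $A$ and orthogonal changes of coordinates. We may therefore assume $\|A\|_F=1$ and $A=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Write $A_j=\operatorname{diag}(\Sigma_1,\Sigma_{2,j})$ and $B_j=A_j+\Delta_j$, and put

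$$t=2\tau\ge2,\qquad\omega=\frac{t\delta}{\sigma_r}\le\frac1{50(J+1)}.$$

In particular, $\delta\le0.01\sigma_r\le0.01$.

Let $\Pi_i$ project onto the first $i$ coordinates, and let $\Pi$ project onto the coordinates $i$ with $\sigma_i>2\sigma_r$. We use these symbols in spaces of any dimension. A subspace of dimension $i\le r$ is called *aligned* if $\|x\|\le t\|\Pi_ix\|$ for all its vectors. On an aligned subspace,

$$\|B_jx\|\ge(\sigma_i/t-\delta)\|x\|\ge0.98\,\sigma_i\|x\|/t.\tag{A.1}$$

The next three lemmas control the subspaces, the first basis, and the later bases.

**Lemma 4.** *For each $i\le r$, the subspaces $\mathcal X^i_{-1}=\mathcal R(S_{[i]})$ and $\mathcal X^i_{j+1}=B_j\mathcal X^i_j$, $-1\le j<J$, have dimension $i$ and are aligned. Write $\mathcal X^r_j=\mathcal R\bigl(\left[\begin{smallmatrix}I\\F_j\end{smallmatrix}\right]\bigr)$, and let $P_j$ be its orthogonal projector. For $0\le j\le J$,*

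$$F_j\Sigma_1=\Sigma_{2,j-1}F_{j-1}+N_j,\qquad\|N_j\|_F\le t^2\delta,\tag{A.2}$$

$$\|A_j(I-P_j)\|\le2t\sigma_r,\qquad\|A_j\Pi(I-P_j)\|\le2^{-j}t\sigma_r+2t^2\delta.\tag{A.3}$$

*Proof.* By (3.1), the ratio $\|\Pi_ix\|/\|x\|$ is at least $1/\tau$ on $\mathcal X^i_{-1}$. Multiplication by $A_j$ does not decrease this ratio. If the ratio is at least $1/t$, then $\|\Delta_jx\|\le\omega\|\Pi_iA_jx\|$. Hence $B_jx\ne0$, and its ratio is at least $(1-\omega)/(1+\omega)\ge1-2\omega$ times that of $x$. Since $(1-2\omega)^{J+1}>1/2$, the first claim follows by induction.

Alignment gives $1+\|F_j\|^2\le t^2$. Expanding the identity $[-F_j,\ I]\,B_{j-1}\left[\begin{smallmatrix}I\\F_{j-1}\end{smallmatrix}\right]=0$ yields (A.2), with $N_j=[-F_j,\ I]\,\Delta_{j-1}\left[\begin{smallmatrix}I\\F_{j-1}\end{smallmatrix}\right]$.

By (A.2), $\|F_j\Sigma_1\|\le t\sigma_r+t^2\delta\le1.02t\sigma_r$. Since $\|\Sigma_2\|\,\|\Sigma_1^{-1}\Pi\|\le1/2$, the numbers $a_j=\|F_j\Sigma_1\Pi\|$ satisfy $a_j\le a_{j-1}/2+t^2\delta$ for $j\ge1$. Thus $a_j\le2^{-j}t\sigma_r+2t^2\delta$. Both bounds in (A.3) now follow from $\|\Sigma_2\|\le\sigma_r$ and

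$$(I-P_j)\begin{bmatrix}\Sigma_1\\0\end{bmatrix}=-(I-P_j)\begin{bmatrix}0\\F_j\Sigma_1\end{bmatrix}.\qquad∎$$

**Lemma 5.** *Let $QT=B_jX$, where $T$ is upper triangular, $\|Q^TQ-I\|\le\delta$, and each $\mathcal R(X_{[i]})$ is aligned of dimension $i$. If $\|W-A_j^TQ\|\le3\delta$, then for all $c$ and $i\le r$,*

$$\|We_i\|\le2t\sigma_i,\qquad\sigma_i|c_i|\le2t\|Wc\|.$$

*Proof.* Put $H=Q^TQ-I$. The singular values of $Q$ lie in $[0.994,1.005]$, and $T$ is invertible by (A.1).

Let $Y=XT^{-1}$. Then $B_jY=Q$ and $Ye_i\in\mathcal R(X_{[i]})$. So (A.1) gives $\|Ye_i\|\le1.03t/\sigma_i$ and $\|Y\|\le1.03t/\sigma_r$. Write $W=B_j^TQ+E$, where $\|E\|\le4.1\delta$. Then

$$c=Y^T(Wc-Ec)-Hc.$$

Since $\|Y\|\|E\|+\|H\|\le0.1$, we obtain $\|c\|\le1.15(t/\sigma_r)\|Wc\|$, and hence $\delta\|c\|\le0.023\|Wc\|$. The $i$th component of the same identity gives

$$|c_i|\le\frac{1.03t}{\sigma_i}\bigl(\|Wc\|+4.1\delta\|c\|\bigr)+\delta\|c\|\le\frac{2t}{\sigma_i}\|Wc\|.$$

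For the other bound, put $g=A_j^TQe_i$, so that $\|(I-\Pi_{i-1})g\|\le1.005\sigma_i$. If $y\in\mathcal R(X_{[i-1]})$, then $B_jy=Qa$ with $a_i=0$ and $\|a\|\le1.02\|y\|$. Therefore

$$|y^Tg|=|a^THe_i-y^T\Delta_j^TQe_i|\le2.1\delta\|y\|.$$

By alignment we can choose $y$ with $\Pi_{i-1}y=\Pi_{i-1}g$ and $\|y\|\le t\|\Pi_{i-1}g\|$. Then

$$\|\Pi_{i-1}g\|^2=y^Tg-y^T(I-\Pi_{i-1})g\le t\|\Pi_{i-1}g\|\,(2.1\delta+1.005\sigma_i).$$

It follows that $\|We_i\|\le1.03t\sigma_i+1.005\sigma_i+3\delta\le2t\sigma_i$. ∎

By Lemma 4, every $X_j$ in the orbit has rank $r$ and range $\mathcal X_j^r$. Let $D_j=X_j(X_j^TX_j)^{-1}$ be its dual basis. Then

$$X_{j+1}=B_jD_j,\qquad P_j=D_jX_j^T=X_jD_j^T,\qquad D_j^TD_j=(X_j^TX_j)^{-1}.$$

**Lemma 6.** *Let $q\in\{0,1\}$ and $j\equiv q\pmod2$. For all $c$,*

$$\|X_qc\|\le1.05\|X_jc\|\quad(q\le j\le J),\qquad\|(X_{j+1}-X_{q+1})c\|\le3t\sigma_r\|D_qc\|\quad(q\le j<J).$$

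*Proof.* For $0\le h\le J-2$, put $C_h=D_{h+2}D_{h+1}^T$ and $K_h=C_h(B_{h+1}^T-B_h)$. We have $P_{h+2}D_h=C_hB_{h+1}^TD_h$ and $C_hB_hD_h=C_hX_{h+1}=D_{h+2}$. Subtracting gives

$$D_{h+2}=(P_{h+2}-K_h)D_h.\tag{A.4}$$

In exact arithmetic $K_h=0$, so the dual basis is simply projected onto the next subspace.

We next bound $K_h$. The matrix $C_h$ is the pseudo-inverse of $X_{h+1}X_{h+2}^T=P_{h+1}B_{h+1}^T$. Hence $\|C_h\|\le2t/\sigma_r$ by (A.1), and $P_{h+1}B_{h+1}^TC_h=P_{h+1}$. As $A_h=A_{h+1}^T$,

$$A_hC_h=P_{h+1}-P_{h+1}\Delta_{h+1}^TC_h+(I-P_{h+1})A_{h+1}^TC_h.$$

By (A.3), this matrix has norm at most $1+2\omega+4t^2\le5t^2$. Since $\|B_{h+1}^T-B_h\|\le2\delta$, we conclude that

$$\|K_h\|\le4\omega,\qquad\|A_hK_h\|\le10t^2\delta.\tag{A.5}$$

From (A.4) and (A.5), $\|D_jc\|\le(1+4\omega)^{J/2}\|D_qc\|\le1.05\|D_qc\|$ for all $c$. Inverting the corresponding inequality between Gram matrices proves the first claim.

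For the second claim, put $w=(D_j-D_q)c$. On the coordinates with small singular values,

$$\|A_q(I-\Pi)w\|\le2\sigma_r\|w\|\le4.1\sigma_r\|D_qc\|.$$

On the other coordinates we use the telescoping sum $w=-\sum_h(I-P_{h+2}+K_h)D_hc$, taken over $h=q,q+2,\dots,j-2$. Note that $A_q\Pi=\Pi A_q$. By (A.3) and (A.5),

$$\|A_q\Pi w\|\le1.05\|D_qc\|\sum_h\bigl(2^{-h-2}t\sigma_r+12t^2\delta\bigr)\le1.05\bigl(\tfrac13+6J\omega\bigr)t\sigma_r\|D_qc\|\le0.48t\sigma_r\|D_qc\|.$$

Finally, $(X_{j+1}-X_{q+1})c=A_qw+\Delta_jD_jc-\Delta_qD_qc$, and $4.1\sigma_r+0.48t\sigma_r+2.05\delta\le3t\sigma_r$. ∎

**The factors $R_l$.** We have $\|D_0\|\le1.01$ and $\|D_0-L_0\|\le1.02\delta$, so $\|R_0-A^TL_0\|\le3\delta$. Apply Lemma 5 with $j=-1$, $X=S$, $Q=L_0$ and $W=R_0$. Together with Lemma 6, it gives

$$\|R_le_i\|\le2t\sigma_i+3.1t\sigma_r\le11\tau\sigma_i,\qquad\sigma_i|c_i|\le2t\|R_0c\|\le4.5\tau\|R_lc\|.$$

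**The factors $L_l$.** Lemma 6 gives $\|L_lc\|\ge\|L_0c\|/1.05\ge0.9\|c\|$. By (A.1), $\|D_1\|\le2.02t/\sigma_r$. Since $P_0B_0^TD_1=X_0X_1^TD_1=L_0$,

$$L_1-L_0=\bigl((I-P_0)A+\Delta_1-P_0\Delta_0^T\bigr)D_1.$$

By (A.3), this has norm at most $4.1t^2$. Lemma 6 also gives $\|L_l-L_1\|\le3t\sigma_r\|D_1\|\le6.1t^2$ for $l\ge1$. Hence $\|L_l\|\le11t^2=44\tau^2$.

These bounds imply $\chi(R_l)\le49.5r\tau^2$ and $\chi(L_l)\le49\sqrt r\tau^2$. ∎

## B Proofs of Theorems 2 and 3

We again scale so that $\|A\|_F=1$. By (F1) and (F3), line 2 of Algorithm 1 gives

$$L_0T=AS+E,\qquad\|Ee_i\|\le3\gamma\|Se_i\|,\qquad\|L_0^TL_0-I\|\le\gamma.\tag{B.1}$$

Put $\Delta_{-1}=ES^\dagger$. Since $\|S\|_F\|S^\dagger\|\le\tau$, we have $\|\Delta_{-1}\|_F\le3\gamma\tau\le\delta$. So $X_0=L_0$ alone is a $\delta$-orbit.

**Proof of Theorem 2.** Suppose the computed $X_0,\dots,X_j$ form a $\delta$-orbit, where $j\le2k$. Condition (3.3) implies (3.2) for every $J\le2k+1$, so Theorem 1 gives $\chi(X_j)\le50r\tau^2$. Then $4\gamma\chi(X_j)^2\le\delta\le0.01$. By Lemma 1, the next half-step succeeds and extends the $\delta$-orbit. This proves the first two assertions.

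For (3.4), pass to the coordinates of Appendix A. Let $\widetilde F_j$ and $\widetilde P_j$ belong to the exact iteration, and put $Z_j=(F_j-\widetilde F_j)\Sigma_1$. By (A.2), $Z_{-1}=0$ and $Z_j=\Sigma_{2,j-1}Z_{j-1}\Sigma_1^{-1}+N_j$. Hence

$$\|Z_j\|_F\le(j+1)t^2\delta.$$

Fix $j=2l$ and split $A$ as

$$A=A'+A'',\qquad A'=\begin{bmatrix}\Sigma_1&0\\\widetilde F_j\Sigma_1&0\end{bmatrix},\qquad A''=\begin{bmatrix}0&0\\-\widetilde F_j\Sigma_1&\Sigma_2\end{bmatrix}.$$

We have $\widetilde P_jA'=A'$. Adding $Z_j$ to the lower left block of $A'$ moves its columns into the range of $P_j$. Therefore $\|(P_j-\widetilde P_j)A'\|_F\le\|Z_j\|_F$.

For the second term, the exact recurrence gives $\|\widetilde F_j\Sigma_1\|\le\sigma_r\|F_{-1}\|$. Since $1+\|F_{-1}\|^2\le\tau^2$, we get $\|A''\|\le\tau\sigma_r$. Also

$$\|P_j-\widetilde P_j\|_F=\sqrt2\|(I-P_j)\widetilde P_j\|_F\le\sqrt2\|F_j-\widetilde F_j\|_F\le\sqrt2\|Z_j\|_F/\sigma_r.$$

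Combining these estimates,

$$\|P_jA-\widetilde A_l\|_F\le(1+\sqrt2\tau)\|Z_j\|_F\le10(2l+1)\tau^3\delta.\tag{B.2}$$

Since $L_lR_l^T=P_j(A+\Delta_j^T)$, the bound (3.4) follows. ∎

**Proof of Theorem 3.** Put $Q_{-1}=S$, and suppose the assertions on orthogonality and backward error hold up to $Q_j$. They hold for the start by (B.1), with $\|\Delta_{-1}\|_F\le\delta$. All changes of basis are upper triangular, so the first $i$ columns of $Q_{j-1}$ span the subspace $\mathcal X^i_{j-1}$ of Lemma 4.

By (F1), $\|W_j-A_jQ_j\|_F\le1.01\sqrt r\gamma$. Lemma 5 therefore applies and gives $\chi(W_j)\le16r\tau^2$. Put $\xi=256r^2\tau^4\gamma\le\delta/39$. By (F2), the Cholesky factorization succeeds and

$$\bigl|\,\|T_jc\|^2-\|W_jc\|^2\,\bigr|\le\xi\|W_jc\|^2\quad\text{for all }c.$$

The triangular solves give $Q_{j+1}T_j=W_j+E_j$ with $|E_j|\le\gamma|Q_{j+1}||T_j|$. Thus

$$\|E_je_i\|\le1.01\sqrt r\gamma\|Q_{j+1}\|\,\|W_je_i\|,\qquad\|E_jc\|\le\xi\|Q_{j+1}\|\,\|W_jc\|.$$

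Taking $\|T_jc\|=1$ shows that $\|Q_{j+1}\|\le(1+\xi)(1+\xi\|Q_{j+1}\|)$. With the corresponding lower bound, all singular values of $Q_{j+1}$ lie in $[1-3\xi,1+3\xi]$. Hence $\|Q_{j+1}^TQ_{j+1}-I\|\le7\xi\le\delta$.

It also follows that $\|Q_{j+1}T_j-A_jQ_j\|_F\le2.1\sqrt r\gamma$. So $\Delta_j=(Q_{j+1}T_j-A_jQ_j)Q_j^\dagger$ satisfies $\|\Delta_j\|_F\le3\sqrt r\gamma\le\delta$, which completes the induction.

The estimate (B.2) used only Lemma 4, so it holds here as well. Together with $\|Q_{2l}Q_{2l}^T-P_{2l}\|\le\delta$, it gives the last assertion. ∎

## C Proofs of Lemma 3 and Theorems 4 and 5

**Proof of Lemma 3.** Use singular vector coordinates, with $P=\widetilde P_{2k}$ and $F=\widetilde F_{2k}$. Let the indices range over $b\le r<a\le m_1$. Then $F_{ab}=(\sigma_a/\sigma_b)^{2k+1}f_{ab}$, where $\sum f_{ab}^2\le\|F_{-1}\|_F^2\le\tau^2$. Put $\lambda_i=\sigma_i^2$ and

$$x_b=\|(I-P)e_b\|^2\le\sum_aF_{ab}^2,\qquad y_a=\|Pe_a\|^2\le\sum_bF_{ab}^2.$$

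Since $P$ has trace $r$, we have $\sum_bx_b=\sum_ay_a$. The excess error is

$$\mathcal E=\|A-PA\|_F^2-\rho_r(A)^2=\sum_b\lambda_bx_b-\sum_a\lambda_ay_a.$$

Dropping the second sum gives the first bound.

For the second bound, put $\mu=\lambda_{r+1}$, $\xi=\eta/4$ and $\zeta=\tau^2(1+\xi)^{-2k}$. The assumption on $k$ gives $\zeta\le\eta/8$. The indices with $\lambda_b>(1+\xi)\mu$ contribute at most $\mu\zeta$ to the first sum. Hence

$$\mathcal E\le\mu\zeta+\sum_a\bigl((1+\xi)\mu-\lambda_a\bigr)y_a.$$

In the last sum, the indices with $\lambda_a<\mu/(1+\xi)$ contribute at most $\mu\zeta$. Every other term is at most $((1+\xi)^2-1)\lambda_a\le3\xi\lambda_a$. Thus $\mathcal E\le(2\zeta+3\xi)\rho_r(A)^2\le\eta\rho_r(A)^2$. ∎

**Proof of Theorem 4.** For the analysis, rescale so that $\|A\|_F=\|S\|_F=1$. We first show that

$$\frac{\sigma_i}{2\tau}-3\gamma\le|t_{ii}|\le2\tau(\sigma_i+3\gamma)\qquad(i\le r).\tag{C.1}$$

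By (3.1), the smallest singular value of $AS_{[i]}$ is at least $\sigma_i/\tau$. By (B.1), that of the leading $i\times i$ block of $T$ is at least $(\sigma_i/\tau-3\gamma)/1.01$. This gives the lower bound.

For the upper bound, choose $c$ supported on the first $i$ coordinates with $c_i=1$ and $V_{[i-1]}^TSc=0$. By (3.1), $\|c\|\le\sqrt2\tau$. Then

$$|t_{ii}|\le\|Tc\|\le\|(AS+E)c\|/0.99\le(\sigma_i+3\gamma)\|c\|/0.99,$$

which proves (C.1).

The assumptions give $3\gamma\le\theta/(4\tau)$. If $|t_{r'r'}|>\vartheta$, then (C.1) yields $\sigma_{r'}\ge\theta/(4\tau)$. Otherwise $r'=1$, and the same bound follows from $\sigma_1\ge1/\sqrt{m_2}\ge1/\tau$. With $\delta=10^4r^2\tau^4\gamma$ we therefore have

$$\sigma_{r'}\ge\frac{\varepsilon}{48\sqrt r\tau^2}\ge200(k+1)\tau\delta.$$

Both (3.1) and (B.1) remain valid for the first $r'$ columns. So Theorem 2 applies at rank $r'$, and its error bound is at most $\varepsilon/500$.

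If $r'<r$, then (C.1) gives $\sigma_{r'+1}\le2\tau(2\theta+3\gamma)\le\varepsilon/(2\sqrt r)$. In all cases, $\rho_{r'}(A)\le\rho_r(A)+\varepsilon/2$. Lemma 3 at rank $r'$ now gives

$$\|A-LR^T\|_F\le\sqrt{1+\eta}\,\bigl(\rho_r(A)+\varepsilon/2\bigr)+\varepsilon/500\le\sqrt{1+\eta}\,\rho_r(A)+\varepsilon.\qquad∎$$

**Proof of Theorem 5.** Take $\gamma=2c_0R_*^{3/2}Mu$ in every mode. Apply Lemma 2 with $p/N$ in place of $p$, conditionally on the earlier modes. With probability at least $1-p$, condition (3.1) holds in every mode that is reached. On this event, (4.1) allows us to apply Theorem 4 with $\varepsilon'$ in place of $\varepsilon$.

*One mode.* Let $B$ be the current unfolding, $L$ and $R$ the computed factors, and $P$ the projector onto $\mathcal R(L)$. With $\delta=10^4r^2\tau^4\gamma\le\varepsilon'/10^4$, the proof of Theorem 4 and Theorems 1 and 2 give

$$\|LR^T-PB\|_F\le\delta\|B\|_F,\qquad\beta:=\gamma\chi(L)\le\delta/200.$$

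By (F3), $U^{(n)}T=L+E$ with $\|Ec\|\le\beta\|Lc\|$ for all $c$. Hence $T$ is invertible and $\|ET^{-1}\|\le2\beta$. Let $B'$ be the computed product $TR^T$. Applying (F1) and the definition of $\chi(L)$ to each column of $R^T$ gives

$$\|U^{(n)}B'-LR^T\|_F\le3\beta\|LR^T\|_F.$$

In particular $B'\ne0$, so the next mode receives a nonzero input.

Let $U_n$ be the orthonormal polar factor of $U^{(n)}$, so that $\|U_n-U^{(n)}\|\le\gamma$. The preceding bounds imply

$$\|U_nB'-LR^T\|_F\le\delta\|B\|_F,\qquad\|(I-P)U_n\|\le\gamma+2\beta\le\delta.$$

Moreover,

$$U_n^TB-B'=U_n^T(I-P)B+U_n^T(PB-LR^T)+U_n^T(LR^T-U_nB'),$$

and $\|(I-U_nU_n^T)B\|_F\le\|B-U_nB'\|_F$. Using Theorem 4, we obtain

$$\|B'-U_n^TB\|_F\le\varepsilon'\|B\|_F,\qquad\|(I-U_nU_n^T)B\|_F\le\sqrt{1+\eta}\,\rho_{R_n}(B)+2\varepsilon'\|B\|_F.\tag{C.2}$$

*All modes.* Scale so that $\|\mathcal A\|_F=1$, and let $\mathcal C_n=\mathcal A\times_1U_1^T\cdots\times_nU_n^T$, with $\mathcal C_0=\mathcal A$. The first bound in (C.2) gives $\|\mathcal B_n\|_F\le2$ and $\|\mathcal B_n-\mathcal C_n\|_F\le2n\varepsilon'$.

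The function $\rho_{R_n}$ is 1-Lipschitz in the Frobenius norm, and it does not increase under right multiplication by a matrix with orthonormal columns. So the second bound in (C.2) gives

$$\epsilon_n:=\|\mathcal C_{n-1}\times_n(I-U_nU_n^T)\|_F\le\sqrt{1+\eta}\,\rho_{R_n}(A_{(n)})+5N\varepsilon'.$$

The errors of the successive projections are mutually orthogonal [22]. Therefore

$$\|\mathcal A-\mathcal C_N\times_1U_1\cdots\times_NU_N\|_F=\Bigl(\sum_n\epsilon_n^2\Bigr)^{1/2}\le\Bigl((1+\eta)\sum_n\rho_{R_n}(A_{(n)})^2\Bigr)^{1/2}+5N^{3/2}\varepsilon'.$$

Replacing $\mathcal C_N$ by $\mathcal B_N$ adds at most $2N\varepsilon'$. Replacing each $U_n$ by $U^{(n)}$ adds at most $2((1+\gamma)^N-1)\le N\varepsilon'$. The additive terms total at most $8N^{3/2}\varepsilon'=\varepsilon$.

Finally, the mode-$n$ unfolding of $\mathcal A_{opt}$ has rank at most $R_n$, so $\rho_{R_n}(A_{(n)})\le\|\mathcal A-\mathcal A_{opt}\|_F$ for every $n$. ∎
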